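\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{objective}{Objective}
\newtheorem*{assumption}{Assumption A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sf}{\mathfrak S_{d,\Delta,\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}{\mathbf s}
\newcommand{\key}{\mathsf k}
\newcommand{\seed}{\mathsf r}
\newcommand{\Dec}{\mathsf{Dec}}

\title{The Price of Tractable Decoding\\ in Compressive Learning of Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive learning replaces a dataset by the average of a feature map. For sparse graphical models on $d$ variables, about $d\log d$ features preserve the information needed to recover the model. We study how many are needed when recovery must take polynomial time. Consider Ising models of maximum degree $\Delta\ge3$ whose parameters are bounded by a large constant, a class that is easy to learn from raw samples. Assuming that one-way functions exist, we prove that estimation to accuracy $\eps$ by a noise-tolerant decoder requires $d^{-o(1)}\min\{\eps^{-2},d^{\lceil\Delta/2\rceil}\}$ features. This holds for \emph{every} bounded feature map, even if the sketch is known to an arbitrary inverse-polynomial precision. Conversely, $O(d^{\lfloor\Delta/2\rfloor+1}\log d)$ features suffice. For odd $\Delta$ and high accuracy, the exponent of the optimal sketch size is therefore exactly $(\Delta+1)/2$, whereas $O(d\log d)$ features suffice with unlimited computation. At degree three, no tractable sketch is polynomially smaller than the covariance matrix. From degree five on, it must be polynomially larger. The gap is caused by discreteness: with spins in $[-1,1]$, the same Hamiltonians have tractable sketches of size $O(d\log d)$.
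\end{abstract}

\section{Introduction}

Estimating the network of interactions between $d$ variables from $n$ observations is a basic task in neuroscience, genomics and statistical physics. For binary variables, the counterpart of the Gaussian graphical model is the Ising model
\begin{equation}\label{eq:ising}
p_\theta(x)\propto\exp\Hc_\theta(x),\qquad \Hc_\theta(x)=\sum_{0\le i<j\le d}\theta_{ij}x_ix_j,\qquad x\in\{\pm1\}^d,\quad x_0=1 .
\end{equation}
The numbers $\theta_{0j}$ are the \emph{fields}. The other entries are the \emph{couplings}, and their support is the graph of the model. When the degree and the parameters are bounded, the model can be learned from samples in polynomial time at any temperature \cite{Bresler,VMLC,KM}. These algorithms work with the individual samples.

\subsection{Compressive learning and its decoding problem}

In compressive learning \cite{GBKT}, a feature map $\Phi$ is chosen before the data are seen, and only the \emph{sketch}
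\begin{equation}\label{eq:sketch}
\sk=\frac1n\sum_{a=1}^n\Phi(x^{(a)})\in\R^m
\end{equation}
is kept. Vayer, Lasalle, Gribonval and Gon\c{c}alves \cite{VLGG} applied this idea to graphical models, with the aim of using far fewer than the $d^2$ numbers in the empirical covariance. They proved that random rank-one features determine a well-conditioned sparse precision matrix as soon as $m$ exceeds the number of its nonzero entries by a logarithmic factor. Their guarantee concerns a decoder that solves a nonconvex problem, which they replace by a heuristic in practice.

This situation is common in the field. A sketch whose size is close to the number of parameters is shown to preserve information, and one hopes that some such sketch can also be decoded efficiently. Since the designer is free to choose $\Phi$, hardness for one particular feature map would not refute this hope.

\begin{objective}
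Among all feature maps, what is the least $m$ for which a sparse graphical model can be recovered from \eqref{eq:sketch} in polynomial time?
\end{objective}

\subsection{Contributions}

\begin{enumerate}
\item For Ising models of degree $\Delta$, we prove that tractable decoding to high accuracy requires $m\ge d^{\lceil\Delta/2\rceil-o(1)}$, assuming one-way functions (Theorem~\ref{thm:lower}). The features are arbitrary bounded functions, and no polynomial gain in the precision of the sketch reduces their number. A similar bound holds for recovering the graph alone.
\item We construct tractable sketches of size $O(d^{\lfloor\Delta/2\rfloor+1}\log d)$ (Theorem~\ref{thm:upper}). This determines the exponent for every odd $\Delta\ge3$, and determines it within one for even $\Delta$.
\item We show that $O(d\log d)$ features suffice if the decoder has unlimited time (Proposition~\ref{prop:it}), or if the spins are continuous (Theorem~\ref{thm:upper}).
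\end{enumerate}

\subsection{Organization}

Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:upper} constructs the tractable sketches. Section~\ref{sec:lower} proves the lower bound. The proof of Proposition~\ref{prop:it} and the simulation of circuits by Ising models are deferred to the appendix.

\subsection{Notations and definitions}

We write $[d]=\{1,\dots,d\}$, $x_A=\prod_{i\in A}x_i$, and $x_{-i}$ for the coordinates other than $i$. The Fourier expansion of a function on $\{\pm1\}^d$ is $f=\sum_A\hat f(A)x_A$. The model set $\Sf$ consists of all $\theta$ with $\|\theta\|_\infty\le\beta$ whose graph has maximum degree at most $\Delta$. We set $\theta_{ji}=\theta_{ij}$ and call $\theta_i=(\theta_{ij})_{j\ne i}$ the $i$th row. The \emph{soft-spin} model with parameter $\theta$ has density proportional to $\exp\Hc_\theta$ on $[-1,1]^d$.

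The numbers $\Delta$ and $\beta$ are fixed. Implicit constants, and the positive constants $c$ and $C$, may depend on all fixed parameters. In both models, the conditional density of one coordinate given the others is bounded above and below by constants. Hence
\begin{equation}\label{eq:nondeg}
\E_\theta F^2\ge c\|F\|_\infty^2\quad\text{for every multilinear $F$ in at most $2\Delta$ variables.}
\end{equation}

\section{Sketch size with and without tractability}\label{sec:results}

\subsection{Sketching schemes}

As in \cite{GBKT,VLGG}, we regard the sketch as a noisy measurement of $\E_\theta\Phi$ and require the decoder to be robust to the noise.

\begin{definition}\label{def:scheme}
A \emph{scheme} of size $m\ge1$, accuracy $\eps$ and tolerance $\zeta\le1$ is a random pair $(\Phi,\Dec)$, where $\Phi$ takes values in $[-1,1]^m$. For each $\theta\in\Sf$, the following must hold with probability at least $3/4$:
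\[
\|\Dec(\sk)-\theta\|_\infty\le\eps\quad\text{for all }\sk\in\tfrac\zeta4\mathbb Z^m\text{ with }\|\sk-\E_\theta\Phi\|_\infty\le\zeta .
\]
In a \emph{graph scheme}, the decoder must instead output the graph, and only for those $\theta$ whose nonzero couplings have modulus at least $\eps$. A scheme of either kind is \emph{$K$-efficient} if $\zeta\ge d^{-K}$ and $\Dec$ is a Boolean circuit of size at most $d^K$.
\end{definition}

The grid only serves to give the decoder a finite input. By Hoeffding's inequality, the rounded empirical sketch is within tolerance with high probability once $n\ge C\zeta^{-2}\log(2m)$. The feature map need not be computable, and the decoding circuit may depend on it in any way.

Without the efficiency requirement, the conclusion of \cite{VLGG} carries over to Ising models at every temperature.

\begin{proposition}\label{prop:it}
Let $a_1,\dots,a_m$ be independent and uniform in $\{\pm1\}^{d+1}$, and let $\Phi_l(x)=\langle a_l,(1,x)\rangle^2/(d+1)^2$. If $m\ge Cd\log d$, then with probability at least $3/4$,
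\[
\|\E_\theta\Phi-\E_{\theta'}\Phi\|_\infty\ge c\,d^{-3}\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'\in\Sf .
\]
Minimum-distance decoding thus gives a scheme of size $O(d\log d)$, any accuracy $\eps$, and tolerance of order $\eps d^{-3}$.
\end{proposition}

The proof is in Appendix~\ref{app:it}.

\subsection{Main theoretical results}

\begin{assumption}
There is a one-way function that is secure against polynomial-size circuits.
\end{assumption}

We use the following standard consequence \cite{HILL,GGM}. There are functions $f_\key:\{0,1\}^\lambda\to\{0,1\}^\lambda$, computable in polynomial time from the key $\key\in\{0,1\}^\lambda$ and the input, that are \emph{pseudorandom}. In particular, for a uniform key, polynomial-size circuits have advantage $o(1)$ in distinguishing the values of $f_\key$ at polynomially many fixed points from independent uniform strings.

\begin{theorem}[Lower bound]\label{thm:lower}
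There is an absolute constant $\beta_0$ such that the following holds under Assumption~A. Fix $\Delta\ge3$, $\beta\ge\beta_0$, $K\ge1$ and $\gamma>0$. For all large $d$ and all $\eps>0$:
\begin{enumerate}
\item[(i)] every $K$-efficient scheme has size $m\ge d^{-\gamma}\min\{\eps^{-2},\,d^{\lceil\Delta/2\rceil}\}$;
\item[(ii)] every $K$-efficient graph scheme has size $m\ge d^{-\gamma}\min\{\eps^{-2},\,d^{\lfloor\Delta/2\rfloor}\}$.
\end{enumerate}
\end{theorem}

The right-hand sides do not involve $K$. Until it reaches about $d^{\Delta/2}$, the size of a tractable sketch must grow like the parametric sample size $\eps^{-2}$.

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $\Delta$, $\beta$ and $\eps\in(0,1)$, there are schemes of accuracy $\eps$ whose feature maps and decoders run in time polynomial in $d/\eps$, with:
\begin{enumerate}
\item[(i)] size $O(d^{\lfloor\Delta/2\rfloor+1}\log d)$ and tolerance $\eps d^{-O(1)}$, for Ising models;
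\item[(ii)] size $O(d\log d)$ and tolerance $\eps^2d^{-O(1)}$, for soft-spin models.
\end{enumerate}
In case (i) the feature map does not depend on $\eps$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Suppose Assumption~A holds. Let $\Delta\ge3$ be odd, $\beta\ge\beta_0$, and $\eps=d^{-a}$ for a fixed $a\ge(\Delta+1)/4$. For every sufficiently large $K$, the least size of a $K$-efficient scheme is
\[
d^{(\Delta+1)/2+o(1)} .
\]
\end{corollary}

For example, estimating degree-three models to accuracy $1/d$ takes $d^{2-o(1)}$ features, although these models have only $O(d)$ nonzero parameters. At degree five the exponent is three, although the $O(d^2)$ first and second moments form a sufficient statistic.

\subsection{Connection to prior works}

Montanari \cite{Montanari} and Bresler, Gamarnik and Shah \cite{BGS} showed that estimation from the classical sufficient statistics of a discrete graphical model can be NP-hard. Those theorems concern one statistic and leave open that another small one could be decoded.

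The closest positive result is due to Jayakumar, Shukla, Vuffray, Lokhov and Misra \cite{JSVLM}. They learn Ising models from the table of all moments up to an order that is linear in the $\ell_1$-width and in $\log(1/\eps)$, and they ask for lower bounds on this order. They also note that score matching \cite{Hyv} makes continuous variables easier. We study a different resource, the \emph{number} of features, with no restriction on their degree. We know of no earlier lower bound on it beyond information-theoretic counting.

A sketch is a list of non-adaptive statistical queries \cite{Kearns}. Dagan and Feldman \cite{DF} proved unconditional lower bounds for such queries, for linear classifiers under arbitrary marginals, by matching moments and flipping coordinates at random. We borrow the random flips. Moment matching alone trades the number of queries against the tolerance, and gives nothing once the tolerance resolves the first unmatched moment. Proposition~\ref{prop:it} also shows that no information-theoretic argument can prove Theorem~\ref{thm:lower}. The new step is a masking argument that does not involve the tolerance (Proposition~\ref{prop:mask}), together with a pseudorandom realization of the mask inside a sparse model.

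Circuits have been embedded in Markov random fields before \cite{BMV}, recently to prove cryptographic hardness of learning to sample \cite{RV}. Our embedding combines private circuits \cite{ISW}, phase gadgets in the spirit of Sly \cite{Sly}, equality constraints along an expanding graph \cite{PY}, and Naor's commitment \cite{Naor}.

\subsection{Limitations}

For even $\Delta$, our bounds differ by a factor $d^{1+o(1)}$. We have no matching upper bound when $\eps$ is larger than in Corollary~\ref{cor:sharp}. The lower bound concerns noise-tolerant decoders, so it does not cover exact sums whose low-order digits store individual samples. The guarantees of Theorem~\ref{thm:upper} hold for each fixed model, not for all models simultaneously, and the exponent of the running time depends on $\Delta$.

\section{Tractable recovery}\label{sec:upper}

The decoder treats one spin at a time. For a candidate row $\vartheta$ of spin $i$, we find low-degree polynomials $P$ whose conditional expectations given $x_{-i}$ vanish exactly when $\vartheta=\theta_i$. We then test these conditional identities against $O(\log d)$ random functions.

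\subsection{Random test functions}

Let $N_0=(d+1)^{2\Delta}$. For $l=1,\dots,\lceil C\log d\rceil$, draw a uniform subset $R_l\subseteq[d]$ and independent uniform signs $\epsilon_{l,A}$, and put
\[
g_l(x)=\frac1{N_0}\sum_{A\subseteq R_l,\ |A|\le2\Delta}\epsilon_{l,A}\,x_A\ \in[-1,1].
\]

\begin{lemma}\label{lem:instr}
Fix $\theta\in\Sf$, in either model. With probability at least $3/4$, for every $i$ and every multilinear $F$ in at most $2\Delta$ variables other than $x_i$,
\[
\max_{l:\ i\notin R_l}|\E_\theta[Fg_l]|\ge c\|F\|_\infty/N_0 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and $F$ with $\|F\|_\infty=1$. Since $\E_\theta F^2=\sum_A\hat F(A)\E_\theta[Fx_A]$, inequality \eqref{eq:nondeg} gives a set $A$ of variables of $F$ with $|\E_\theta[Fx_A]|\ge c_1$, a constant. With probability at least $2^{-2\Delta-1}$, the set $R_l$ contains $A$ and not $i$. Given this and all other signs, at least one value of $\epsilon_{l,A}$ makes $|\E_\theta[Fg_l]|\ge c_1/N_0$. So each $l$ succeeds independently with constant probability.

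The admissible pairs $(i,F)$ have a net of size $d^{O(1)}$ at distance $c_1/(2N_0)$ in the supremum norm. A union bound handles the net, and $|g_l|\le1$ extends the estimate to all pairs.
\end{proof}

\subsection{Conditional identities of half the degree}

The following identities are weighted forms of the one behind interaction screening \cite{VMLC}. The weights are chosen to cancel all monomials of degree above $(\Delta+1)/2$.

\begin{lemma}\label{lem:half}
Let $\Delta=2t-1$, let $S\subseteq[d]\setminus\{i\}$ have size $\Delta$, and let $\vartheta\in[-\beta,\beta]^{\{0\}\cup S}$ be nonzero. There are explicit multilinear polynomials $P_A$ in $x_i$ and $(x_j)_{j\in S}$, indexed by the $t$-subsets $A$ of $S$, of total degree at most $t$ and with coefficients $O(1)$, such that for every Ising model $\theta\in\Sf$,
\[
c\|\theta_i-\vartheta\|_\infty\le\max_A\big\|\E_\theta[P_A\mid x_{-i}]\big\|_\infty\le C\|\theta_i-\vartheta\|_\infty .
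\]
\end{lemma}

\begin{proof}
Put $u_j=\vartheta_jx_j$, $U=\sum_{j\in A}u_j$ and $W=\vartheta_0+\sum_{j\in S\setminus A}u_j$. Let $\kappa=1$ if $t$ is odd, and $\kappa=\|\vartheta\|_\infty$ if $t$ is even. Define
\[
k_A=\frac{e^{U-W}-(-1)^te^{W-U}}{\kappa},\qquad P_A=x_i\,e^{-x_i(U+W)}\,k_A .
\]
Both functions are $O(1)$, because $|U-W|\le(\Delta+1)\|\vartheta\|_\infty$. We have
\[
\kappa P_A|_{x_i=1}=e^{-2W}-(-1)^te^{-2U},\qquad \kappa P_A|_{x_i=-1}=(-1)^te^{2W}-e^{2U}.
\]
Since $W$ involves $t-1$ spins, the only monomial of degree at least $t$ in either expression is $x_A$. Its coefficient is $-\prod_{j\in A}\sinh(2\vartheta_j)$ in both. So $x_ix_A$ does not occur in $P_A$, and $\deg P_A\le t$.

Let $H=\sum_{j\ne i}\theta_{ij}x_j$ and $H'=U+W$. Then
\[
\E_\theta[P_A\mid x_{-i}]=k_A\,\frac{\sinh(H-H')}{\cosh H},
\]
which gives the upper bound. For the lower bound, $|H-H'|\ge\|\theta_i-\vartheta\|_\infty$ on at least half of the cube. To see this, pair the points by flipping the coordinate with the largest coefficient, or by flipping all coordinates if the constant term is largest. It remains to show that $\max_A|k_A|\ge c$ on more than half of the cube.

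For odd $t$ we have $k_A\ge2$ everywhere. Let $t$ be even, and put $a=\max_A|U-W|$ at a given point. Exchanging $j\in A$ with $j'\in S\setminus A$ changes $U-W$ by $2(u_{j'}-u_j)$, so $|u_j-u_{j'}|\le a$ for all $j,j'$. Pairing the elements of $A\setminus\{j\}$ with those of $S\setminus A$ then gives $|u_j-\vartheta_0|\le ta$ for every $j$. If $a<\|\vartheta\|_\infty/(4t)$, it follows that $|\vartheta_0|>ta$ and that every $u_j$ has the sign of $\vartheta_0$. This determines all spins in $S$, so it happens on at most a fraction $2^{-\Delta}\le1/8$ of the cube. Elsewhere $\max_A|k_A|\ge1/(2t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In case (i), replace $\Delta$ by $\Delta+1$ if it is even, and write $\Delta=2t-1$. Let $\eta=c\,\eps/N_0$ with $c$ small. The candidates for row $i$ are the nonzero vectors $\vartheta$ on a grid of mesh $\eta$ in $[-\beta,\beta]^{\{0\}\cup S}$, for all $S$ of size $\Delta$ avoiding $i$. There are polynomially many.

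In case (i), the features are $x_Ag_l$ with $|A|\le t$, and the tolerance is $\eta$. The polynomials attached to $\vartheta$ are those of Lemma~\ref{lem:half}.

In case (ii), let $Q=\lceil1/\eta\rceil$. The features are $g_l$, $x_jg_l$ and $x_j^{2Q-1}g_l$, and the tolerance is $\eta^2$. The polynomial attached to $\vartheta$ is $P=2Qx_i^{2Q-1}-\sum_j\vartheta_jx_j$. With $H$ as above, integrating the derivative of $(1-x_i^{2Q})e^{Hx_i}$ over $[-1,1]$ gives
\[
\E_\theta[2Qx_i^{2Q-1}\mid x_{-i}]=H\,\E_\theta[1-x_i^{2Q}\mid x_{-i}]=H+O(\eta).
\]
Hence $\E_\theta[P\mid x_{-i}]=\sum_j(\theta_{ij}-\vartheta_j)x_j+O(\eta)$.

In both cases, a linear combination of sketch entries estimates $\E_\theta[Pg_l]$ within $O(\eta)$. Define the score of $\vartheta$ as the largest modulus of these estimates, over its polynomials $P$ and all $l$ with $i\notin R_l$. For such $l$, the function $g_l$ does not involve $x_i$, so $P$ may be replaced by its conditional expectation. On the event of Lemma~\ref{lem:instr},
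\[
c\|\theta_i-\vartheta\|_\infty/N_0-C\eta\ \le\ \operatorname{score}(\vartheta)\ \le\ C\|\theta_i-\vartheta\|_\infty+C\eta .
\]
Some candidate lies within $O(\eta)$ of $\theta_i$. A candidate of least score is therefore within $O(N_0\eta)\le\eps$ of $\theta_i$. The decoder reads each parameter from such a candidate. \qed

\section{Hiding a parameter from every small sketch}\label{sec:lower}

We attach a spin to $\Delta$ out of $N$ variables whose law is a mixture of $M$ random configurations with random weights. If $M$ slightly exceeds $m$, the weights mask a small change of the field on this spin, unless the features capture one of its conditional identities. Far fewer than $N^{\lceil\Delta/2\rceil}$ features cannot do this for a random neighbourhood (Section~\ref{sec:mask}).

Such a mixture has too many parameters to be a sparse Ising model, so we generate it pseudorandomly by circuits wired into the model. The key is then present in every sample. We keep it out of all low-order moments by secret sharing (Section~\ref{sec:real}). Placing the model on a random subset of the coordinates makes the other moments negligible (Section~\ref{sec:together}).

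For $\tau\in\{\pm1\}^N$, let $\mu_\tau$ be the product measure on $w\in\{\pm1\}^N$ under which $w_i=\tau_i$ with probability $2/3$.

\subsection{Masking by a random mixture}\label{sec:mask}

Fix $k\in\{1,2\}$, which will be the number of attached spins. Put $\Delta'=\Delta+1-k$ and $t=\lceil\Delta'/2\rceil$. Given disjoint sets $S_1,\dots,S_k\subseteq[N]$ of size $\Delta'$ and $\sigma\in\{\pm1\}^k$, let $\tau^\sigma$ equal $\sigma_j$ on $S_j$ and $\tau$ elsewhere. Write $S=\bigcup_jS_j$, $\bar\sigma=\prod_j\sigma_j$ and
\[
r_\sigma=\mu_{\tau^\sigma}/\mu_\tau\in[4^{-\Delta},4^{\Delta}].
\]

\begin{proposition}\label{prop:mask}
Fix $D$ and $\gamma>0$, and let $N\to\infty$ with
\[
m=o(N^t),\qquad mN^\gamma\le M\le N^{O(1)},\qquad h^2M\log^2N=o(1).
\]
For each $(\sigma,\tau')$, let $V(\sigma,\tau')$ be a space of dimension at most $m$ of polynomials of degree at most $D$ on $\{\pm1\}^N$. Draw $S_1,\dots,S_k$ and $\tau$ uniformly and independently. Then draw independent $w^1,\dots,w^M\sim\mu_\tau$ and $\xi_1,\dots,\xi_M\sim\mathcal N(1/2,\log^{-2}N)$. Put $V_\sigma=V(\sigma,\tau^\sigma)$, and define the linear forms
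\[
\Lambda^h_\sigma(f)=e^{h\bar\sigma}\sum_{a=1}^M\xi_a\,r_\sigma(w^a)f(w^a),\qquad f\in V_\sigma .
\]
With probability $1-o(1)$ over the $S_j$, $\tau$ and the $w^a$, the conditional laws of $(\Lambda^h_\sigma)_\sigma$ and $(\Lambda^0_\sigma)_\sigma$ are at total variation distance $o(1)$.
\end{proposition}

The forms are observed exactly here. This is why the lower bound does not depend on the tolerance.

\begin{proof}
The norms of $L^2(\mu_\tau)$ and $L^2(\mu_{\tau^\sigma})$ are equivalent up to constants, and we write $\|\cdot\|$ for the first.

\emph{Step 1: there is no identity of low degree.} Let $\mathcal W$ be the space of functions that have degree less than $t$ in the variables of each $S_j$. We claim that
\begin{equation}\label{eq:angle}
\Big\|\sum_\sigma r_\sigma f_\sigma\Big\|^2\ge c\sum_\sigma\|f_\sigma\|^2\qquad\text{for all }f_\sigma\in\mathcal W .
\end{equation}
Put $v_i=2^{w_i}$. Both $\{1,v_i\}$ and $\{1,v_i^{-1}\}$ are bases of the functions of $w_i$. So the products $v_A$, $A\subseteq S_j$, form a basis of the functions on $\{\pm1\}^{S_j}$, and the functions of degree less than $t$ are
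\[
\mathcal W_j=\operatorname{span}\{v_A:|A|<t\}=\operatorname{span}\{v_A^{-1}:|A|<t\}.
\]
Changing $\sigma_j$ from $-1$ to $1$ multiplies $r_\sigma$ by $v_{S_j}$, and
\[
v_{S_j}\mathcal W_j=\operatorname{span}\{v_A:|A|\ge\Delta'-t+1\}.
\]
Since $\Delta'-t+1\ge t$, this space meets $\mathcal W_j$ only in zero. Taking tensor products, the map $(f_\sigma)\mapsto\sum_\sigma r_\sigma f_\sigma$ is injective on tuples of elements of $\bigotimes_j\mathcal W_j$. Up to relabelling, there are only finitely many such maps, so \eqref{eq:angle} holds for functions of the variables in $S$. Applying this for each value of the other variables proves the claim.

\emph{Step 2: $V_\sigma$ almost lies in $\mathcal W$.} Choose an orthonormal basis $(f_{\sigma,j})_j$ of $V_\sigma$ in $L^2(\mu_{\tau^\sigma})$, as a function of $(\sigma,\tau^\sigma)$ only. Expand it in the orthonormal product basis $\chi_A\propto\prod_{i\in A}(w_i-\tau^\sigma_i/3)$, and let
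\[
\Omega_\sigma=\sum_j\ \sum_{|A|\le D,\ |A\cap S|\ge t}\langle f_{\sigma,j},\chi_A\rangle_{L^2(\mu_{\tau^\sigma})}^2 .
\]
If $S$ were independent of $\tau^\sigma$, we would have $\E\Omega_\sigma\le m\binom Dt(|S|/N)^t$. The actual law of $(S_1,\dots,S_k,\tau^\sigma)$ has density at most $2^{|S|}$ with respect to the independent uniform law. Hence $\E\Omega_\sigma=O(m/N^t)=o(1)$.

So, with probability $1-o(1)$, every $f\in V_\sigma$ is within $o(1)\|f\|$ of $\mathcal W$. Then \eqref{eq:angle} also holds for $f_\sigma\in V_\sigma$, with a smaller constant. Consequently the vector
\[
X(w)=\big(r_\sigma(w)f_{\sigma,j}(w)\big)_{\sigma,j}\in\R^p,\qquad p\le4m,
\]
satisfies $cI\preceq\E_{\mu_\tau}XX^\top\preceq CI$.

\emph{Step 3: sampling preserves this bound.} For fixed $s\ge1$, hypercontractivity gives $\|f\|_{L^{2s}(\mu_\tau)}\le C_{s,D}\|f\|$ for all $f$ of degree at most $D$ \cite[Chapter 10]{OD}. Thus $\E\|X\|_2^{2s}=O(m^s)$. Let $R=mN^{\gamma/2}$ and take $s$ large. With probability $1-o(1)$, all $\|X(w^a)\|_2^2$ are at most $R$. Moreover, setting $X$ to zero where $\|X\|_2^2>R$ changes $\E XX^\top$ by $o(1)$ in operator norm.

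The matrix Chernoff inequality \cite{Tropp} applies to i.i.d.\ positive semidefinite $p\times p$ matrices of norm at most $R$ whose mean has spectrum in $[c,C]$. It states that the average of $M$ of them has spectrum in $[c/2,2C]$, except with probability $2pe^{-cM/(8R)}$. With probability $1-o(1)$ and new constants, we obtain
\[
cI\preceq G:=\frac1M\sum_aX(w^a)X(w^a)^\top\preceq CI .
\]

\emph{Step 4: comparison of Gaussians.} In the chosen bases, $(\Lambda^0_\sigma)_\sigma$ is the vector $Y=\sum_a\xi_aX(w^a)$. It is Gaussian with covariance $\Sigma=MG/\log^2N$, and $\|\E Y\|_2^2\le CM^2$. The vector representing $(\Lambda_\sigma^h)_\sigma$ is $JY$, where $J$ is diagonal and $\|J-I\|=O(|h|)$. Since $\Sigma$ has bounded condition number, the eigenvalues of $\Sigma^{-1/2}J\Sigma J\Sigma^{-1/2}$ are $1+O(|h|)$. The Kullback--Leibler divergence of the law of $JY$ from that of $Y$ is therefore
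\[
O(ph^2)+\tfrac12\big\|\Sigma^{-1/2}(J-I)\E Y\big\|_2^2=O(h^2M\log^2N)=o(1).
\]
Pinsker's inequality concludes the proof.
\end{proof}

\subsection{Ising models that compute in secret}\label{sec:real}

A \emph{circuit system} consists of Boolean circuits $F_1,\dots,F_N$, each of size at most $L$ including inputs and outputs, where $N$ is a power of two. The circuit $F_i$ reads a common \emph{secret} $u$ of at most $3\lambda$ bits, a sign $w_i$, and its own uniform coins. For a string $\alpha$, let $\pi_i(u,w_i)$ be the probability that $F_i$ outputs $\alpha$, and let
\[
\nu_\alpha(w)=\sum_u\prod_{i=1}^N\pi_i(u,w_i).
\]
Call $u$ \emph{valid} if $\pi_i(u,1)+\pi_i(u,-1)\ge1/8$ for all $i$. Call $\alpha$ \emph{admissible} if a valid secret exists and every other secret has $\pi_i(u,\cdot)=0$ for all $i$.

\begin{proposition}\label{prop:real}
There is an absolute constant $\beta_0\ge1$ with the following property. Fix $T$, let $\lambda$ be large, and consider a circuit system with $NL\le\lambda^{O(1)}$. There exist
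\begin{itemize}
\item a set $U\supseteq[N]$ of size $O_T(NL\lambda^{10})$ and a number $b\in[1/3,1]$;
\item functions $\psi_B(\alpha,\tau,w)\in[-1,1]$ for $B\subseteq U$ with $|B|\le T$, each depending on $O_T(1)$ coordinates of its arguments, with $\psi_\emptyset=1$;
\item for each admissible $\alpha$, a number $\Gamma_\alpha>0$ and an Ising model $\theta^\alpha$ on spins $(z_v)_{v\in U}$,
\end{itemize}
such that for all $\tau\in\{\pm1\}^N$ and $|B|\le T$,
\begin{equation}\label{eq:real}
\Big|\Gamma_\alpha\,\E_{\theta^\alpha}\big[z_B\,e^{b\sum_{i\le N}\tau_iz_i}\big]-\sum_w\nu_\alpha(w)\mu_\tau(w)\psi_B(\alpha,\tau,w)\Big|\le e^{-\lambda}\sum_w\nu_\alpha(w)\mu_\tau(w).
\end{equation}
The model has maximum degree at most three, parameters bounded by $\beta_0$, and nonzero couplings of modulus at least $1/8$. The spins $z_1,\dots,z_N$ have degree two and no field.
\end{proposition}

Thus the low-order moments can be computed from $\alpha$ and a description of the measure $\nu_\alpha$, without knowing a valid secret. The proof is in Appendix~\ref{app:real}.

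\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:together}

Take $k=1$ for (i) and $k=2$ for (ii). Then $t$ equals $\lceil\Delta/2\rceil$ and $\lfloor\Delta/2\rfloor$ respectively. We may assume $\gamma<1$. Suppose that for infinitely many $d$ there is a $K$-efficient scheme of the relevant kind with
\[
1\le m<d^{-\gamma}\min\{\eps^{-2},d^t\}.
\]
In particular $\eps\to0$. Let $N$ and $M$ be the least powers of two that are at least $d^{1-\gamma/(2t)}$ and $(m+1)d^{\gamma/2}$, respectively. Then
\begin{equation}\label{eq:params}
m+1=o(N^t),\qquad \eps^2M\le4d^{-\gamma/2}.
\end{equation}
Let $\lambda=\lfloor d^\delta\rfloor$, where $\delta>0$ is fixed below.

\paragraph{A committed key.} For $\key,\seed\in\{0,1\}^\lambda$ and a matrix $R\in\mathbb F_2^{4\lambda\times\lambda}$, put
\[
\operatorname{com}(\key,\seed)=\big(f_\seed(1),\dots,f_\seed(4)\big)\oplus R\key .
\]
A collision between different keys is specified by the difference of the keys and two seeds, and it has probability $2^{-4\lambda}$ for a uniform $R$. There are fewer than $2^{3\lambda}$ such triples. We can therefore fix $R$ so that $\operatorname{com}(\key,\seed)$ determines $\key$.

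Use a \emph{table} of values of $f_\key$ at distinct fixed points to generate $\tau\in\{\pm1\}^N$, points $w^1,\dots,w^M$, and dyadic weights $\xi_1,\dots,\xi_M\in[1/4,3/4]$ with $\lambda$ digits. One entry is used for each $\tau_i$, one for each $\tau_iw^a_i$, and one for each $\xi_a$. Each variable is obtained by approximate inverse transform sampling from its law in Proposition~\ref{prop:mask}, and the weights are clipped to $[1/4,3/4]$. If the table is replaced by a uniform one, then with probability $1-o(1)$ the signs agree with exact samples and the weights are within $2^{-\lambda/2}$ of exact samples.

For uniform $\key$ and $\seed$, the pair consisting of the commitment and the table is pseudorandom. Indeed, first replace the values of $f_\seed$ by uniform strings, which makes the commitment independent of $\key$. Then replace the values of $f_\key$.

\paragraph{The circuits.} The secret is $u=(\key,\seed,a)$ with $a\in[M]$. The circuit $F_i$ computes $\tau_i$, $w_i^a$ and $\xi_a$ from it, and outputs $\operatorname{com}(\key,\seed)$ and a flag. The flag equals one with probability
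\[
\mathbf 1[w_i=w_i^a]\cdot 2^{-\mathbf 1[w_i=\tau_i]}\cdot\xi_a^{\mathbf 1[i=1]} .
\]
These circuits have size $L=\lambda^{O(1)}$, with an exponent that depends only on $f$. Fix $\delta$ so that $L\lambda^{10}\le d^{\gamma/(4t)}$. Then fix $T$ so that $\gamma T/(4t)>t+2K$. Proposition~\ref{prop:real} applies with $|U|=O(d^{1-\gamma/(4t)})$.

Draw $\key$ and $\seed$ uniformly and put $\alpha=(\operatorname{com}(\key,\seed),1)$. This string is admissible, and all valid secrets contain the same key $\key$. Since $\mu_\tau(w)\prod_i2^{-\mathbf 1[w_i=\tau_i]}=3^{-N}$,
\begin{equation}\label{eq:nu}
\nu_\alpha(w)\propto\sum_a\xi_a\,\mathbf 1[w=w^a]\big/\mu_\tau(w).
\end{equation}

\paragraph{The hard model.} Draw $S_1,\dots,S_k$ as in Proposition~\ref{prop:mask}, and draw $h$ uniformly from $\{0,3\eps\}$. Add spins $y_1,\dots,y_k$ and use the Hamiltonian
\[
\Hc_{\theta^\alpha}(z)+b\sum_{i\le N}\tau^y_iz_i+h\,y_1\cdots y_k .
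\]
So $y_j$ is coupled to the spins in $S_j$, and the other $z_i$ with $i\le N$ receive the fields $b\tau_i$. The parameter $h$ is a field if $k=1$ and a coupling if $k=2$. All degrees are at most $\Delta$. By \eqref{eq:real} and \eqref{eq:nu}, for $|B|\le T$ and $B'\subseteq[k]$,
\begin{equation}\label{eq:moments}
\E[z_By_{B'}]=\frac{\sum_\sigma e^{h\bar\sigma}\sum_a\xi_ar_\sigma(w^a)\,\sigma_{B'}\psi_B(\alpha,\tau^\sigma,w^a)}{\sum_\sigma e^{h\bar\sigma}\sum_a\xi_ar_\sigma(w^a)}+O(e^{-\lambda}).
\end{equation}

Let $U'=U\sqcup[k]$. Place these spins in $[d]$ by a uniform injection $\iota$, and multiply them by independent uniform signs $(\varsigma_v)_{v\in U'}$. Let the remaining coordinates be independent and uniform. This defines a random $\theta\in\Sf$, independent of $(\Phi,\Dec)$, whose nonzero couplings have modulus at least $\eps$.

\paragraph{Simulating the sketch.} We have
\[
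\E_\theta\Phi=\sum_{B\sqcup B'\subseteq U'}\hat\Phi\big(\iota(B\sqcup B')\big)\,\varsigma_{B\sqcup B'}\,\E[z_By_{B'}].
\]
Consider the terms with $|B|+|B'|>T$. By orthogonality of the signs and Parseval's identity, their sum has expected squared Euclidean norm at most
\[
\sum_{|A|>T}\|\hat\Phi(A)\|_2^2\,\mathbb P\big(A\subseteq\iota(U')\big)\le m\,(|U'|/d)^{T}=o(\zeta^2).
\]
For the other terms we use \eqref{eq:moments}. Define
\begin{align*}
\Psi_\sigma(w)&=\sum_{|B|+|B'|\le T}\hat\Phi\big(\iota(B\sqcup B')\big)\,\varsigma_{B\sqcup B'}\,\sigma_{B'}\,\psi_B(\alpha,\tau^\sigma,w)\in\R^m,\\
\sk_h&=\frac{\sum_\sigma e^{h\bar\sigma}\sum_a\xi_ar_\sigma(w^a)\Psi_\sigma(w^a)}{\sum_\sigma e^{h\bar\sigma}\sum_a\xi_ar_\sigma(w^a)} .
\end{align*}
Then $\|\sk_h-\E_\theta\Phi\|_\infty\le\zeta/2$ with probability $1-o(1)$.

\paragraph{A distinguisher.} The following test takes a commitment and a table as input. It draws $(\Phi,\Dec)$, $\iota$, $\varsigma$, the sets $S_j$ and $h$. It computes $\sk_h$ and clips it to $[-1,1]^m$. It rounds each coordinate to one of the two nearest points of $\frac\zeta4\mathbb Z$, randomly and without bias, and runs $\Dec$. It then guesses $h$ from the field decoded at the position of $y_1$, or from the presence of an edge between the positions of $y_1$ and $y_2$. It accepts if the guess is correct.

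Because of the random rounding, an error of $2^{-\Omega(\lambda)}$ in $\sk_h$ changes the acceptance probability by $o(1)$. We may therefore use finite precision throughout.

On a genuine input, Definition~\ref{def:scheme} shows that the test accepts with probability at least $3/4-o(1)$.

On a uniform input, $\alpha$ is independent of the table. The vector $\sk_h$ is a $d^{O(1)}$-Lipschitz function of $\xi\in[1/4,3/4]^M$. So, at a cost $o(1)$, we may give $\tau$, the $w^a$ and the $\xi_a$ their exact laws. Condition on $\Phi$, $\Dec$, $\iota$, $\varsigma$ and $\alpha$, and let $V_\sigma$ be spanned by the constant function and the coordinates of $\Psi_\sigma$. This space has dimension at most $m+1$ and consists of polynomials of degree $O_T(1)$. It depends on the $S_j$ and on $\tau$ only through $\tau^\sigma$. Furthermore,
\[
\sk_h=\sum_\sigma\Lambda^h_\sigma(\Psi_\sigma)\Big/\sum_\sigma\Lambda^h_\sigma(1).
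\]
By \eqref{eq:params}, Proposition~\ref{prop:mask} applies with $m+1$, $\gamma/2$ and $3\eps$ in place of $m$, $\gamma$ and $h$. Hence the test accepts with probability at most $1/2+o(1)$.

The draws made by the test are independent of its input, so we can fix them while keeping an advantage of at least $1/5$. Now hard-wire the polynomially many Fourier coefficients that occur in $\Psi_\sigma$, and the constant-size tables of the functions $\psi_B$. The test becomes a circuit of size $d^{O(1)}=\lambda^{O(1)}$. Such a circuit exists for infinitely many $\lambda$, which contradicts pseudorandomness. \qed

\section{Conclusion \& perspectives}

For sparse Ising models, the number of parameters governs how far the data can be compressed without losing the model. It does not govern how far they can be compressed if the model is to be recovered in polynomial time. That size is about $d^{\Delta/2}$, and its exponent is the degree of the simplest conditional identity that a spin satisfies. Continuous spins satisfy approximate identities in which each term involves a single variable, and for them the gap disappears.

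Three questions remain open: the exact exponent for even degrees, the optimal size at constant accuracy, and the temperature at which the gap first appears. It would also be useful to know whether pseudorandom masking applies to other compressive learning tasks. Proposition~\ref{prop:mask} uses only the dimension and the polynomial degree of the feature space.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:it}}\label{app:it}

We cover the normalized secant set, following the strategy of \cite{VLGG}. Put $\tilde x=(1,x)$. For $\theta\ne\theta'$ in $\Sf$, let $v=(\theta-\theta')/\|\theta-\theta'\|_\infty$ and $\theta^s=(1-s)\theta'+s\theta$. The matrix
\[
Z=\frac{\E_\theta\tilde x\tilde x^\top-\E_{\theta'}\tilde x\tilde x^\top}{\|\theta-\theta'\|_\infty}=\int_0^1\operatorname{Cov}_{\theta^s}\big(\tilde x\tilde x^\top,\Hc_v\big)\,ds
\]
is symmetric and has zero diagonal. Choose $i\ge1$ with $\|v_i\|_\infty=1$. The models $\theta^s$ have degree at most $2\Delta$, so \eqref{eq:nondeg} holds for them too. Conditioning on $x_{-i}$ gives
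\[
\sum_{j<j'}v_{jj'}Z_{jj'}=\int_0^1\operatorname{Var}_{\theta^s}(\Hc_v)\,ds\ge c\int_0^1\E_{\theta^s}\Big(\sum_{j\ne i}v_{ij}x_j\Big)^2ds\ge c'.
\]
As $v$ has $O(d)$ nonzero entries, the largest entry of $Z$ satisfies $\|Z\|_\infty\ge c_1/d$ for a constant $c_1$.

The integral defining $Z$ is a $d^{O(1)}$-Lipschitz function of $(\theta,\theta',v)$, and these are bounded vectors with $O(d)$ nonzero entries. The set of all $Z$ therefore contains a net of size $e^{O(d\log d)}$ at entrywise distance $c_1/(d(d+1)^2)$.

For a fixed $Z$, condition on all coordinates of $a_l$ except the two that index a largest entry. At least one of the four remaining sign choices gives $|a_l^\top Za_l|\ge2\|Z\|_\infty$. By a union bound, with probability at least $1-e^{O(d\log d)}(3/4)^m$, every point of the net has such an $l$. Then $\max_l|a_l^\top Za_l|\ge c_1/d$ for every $Z$. Dividing by $(d+1)^2$ gives the claim. \qed

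\subsection{A block that behaves like one spin of large degree}

\begin{lemma}\label{lem:block}
There is an absolute constant $\beta_0\ge1$ such that, for all large $q$, there is a graph with $O(q^5)$ vertices, maximum degree three, and $q$ \emph{terminals} of degree two, with the following property. For some $\rho\in[1/2,1)$, in the zero-field Ising model with all couplings equal to $\beta_0$, each configuration $(z_1,\dots,z_q)$ of the terminals has probability within a factor $1\pm e^{-q}$ of
\begin{equation}\label{eq:mixture}
\frac12\sum_{\omega=\pm1}\prod_{j=1}^q\frac{1+\rho\,\omega z_j}{2}.
\end{equation}
\end{lemma}

\begin{proof}
We use three facts about the random-cluster model with cluster weight two and edge parameter $p=1-e^{-2\beta_0}$ \cite{Grimmett}.
\begin{itemize}
\item Giving independent uniform signs to the open clusters produces the Ising model.
\item Given all other edges, an edge is open with probability between $p/(2-p)$ and $p$.
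\item On any subgraph, the wired boundary condition stochastically dominates all others.
\end{itemize}

Let $\ell=q^2$. The vertices are the integer points $(i,i')$ of $[0,9\ell(q+1)]\times[-4\ell,4\ell]$. Keep all horizontal edges. Keep the vertical edge from $(i,i')$ to $(i,i'+1)$ exactly when $i-i'\equiv2\pmod3$. This planar graph has maximum degree three, and its bounded faces are $3\times1$ rectangles. The terminals $v_j=(9\ell j,0)$, $j\in[q]$, have degree two. Let $Q_j(s)=v_j+[-s\ell,s\ell]^2$. The boxes $Q_j(3)$ are disjoint translates of one another.

Given all other edges, any $s$ specified edges are closed with probability at most $(2(1-p))^s$. At most $8^s$ dual paths of length $s$ start from a given face. Take $\beta_0$ large. By planar duality, each of the following events then fails with probability at most $e^{-\ell}$, even conditionally on the edges outside the region concerned, because failure forces a closed dual path of length at least $\ell/4$.
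\begin{enumerate}
\item[(a)] The annulus $Q_j(3)\setminus Q_j(2)$ contains an open circuit around $v_j$.
\item[(b)] The annulus $Q_j(2)\setminus Q_j(1)$ contains an open circuit around $v_j$.
\item[(c)] The strip $|i'|\le\ell$ contains an open path from the left side of $Q_1(3)$ to the right side of $Q_q(3)$.
\end{enumerate}

Let $I_j$ be the event that $v_j$ is connected to the boundary of $Q_j(2)$, and let $\rho$ be its probability under the wired measure on $Q_j(3)$. Summing over closed dual circuits around $v_j$ gives $\rho\ge1/2$ for large $\beta_0$. Closing the two edges at $v_j$ gives $\rho\le1-(1-p)^2$.

Given the edges outside $Q_j(3)$, the probability of $I_j$ is at most $\rho$. If (a) holds, condition also on the outermost such circuit and its exterior. The interior is then wired, so $I_j$ has probability at least $\rho$. The conditional probability of $I_j$ therefore lies in $[(1-e^{-\ell})\rho,\rho]$. It follows that the indicators of the $I_j$ are within total variation distance $qe^{-\ell}$ of independent Bernoulli$(\rho)$ variables.

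Suppose (c) holds and (b) holds for all $j$. The path in (c) meets every circuit in (b), so all terminals for which $I_j$ holds lie in one cluster. Each other terminal lies in a cluster confined to its own box. The law of the terminal spins is thus within $(2q+1)e^{-q^2}$ of \eqref{eq:mixture} in total variation. Every value of \eqref{eq:mixture} is at least $((1-p)^2/2)^q$, so the multiplicative bound follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}

We identify bits with signs whenever convenient.

\paragraph{Step 1: private circuits.} Let $s=14T$. A \emph{sharing} of a bit is a list of $2s+1$ bits whose XOR is that bit. We use the following theorem of Ishai, Sahai and Wagner \cite[Theorem 1]{ISW}. Any circuit can be transformed, gate by gate, into a randomized circuit of fan-in two that is $O(s^2)$ times larger and maps sharings of the inputs to sharings of the outputs. If the inputs are shared uniformly and independently, then the joint law of any $s$ wires, including input and output shares, does not depend on the values of the inputs.

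Apply this to the union of $F_1,\dots,F_N$, and call the result the \emph{core}. It consists of $N$ parts, which have only the shares of $u$ in common. The shares of $u$ and of the coins will be free inputs.

The signs $w_i$ and the outputs must also appear unshared. For this we use the pairwise refresh, as in \cite{DDF}. It maps a sharing $(a_j)$ to
\[
a_j'=a_j\oplus\bigoplus_{j'\ne j}r_{jj'},
\]
where the bits $r_{jj'}=r_{j'j}$ are fresh and uniform. Each wire of a refresh can be assigned to a \emph{row} $j$, so that it is a function of $a_j$ and $(r_{jj'})_{j'}$. Given $a$ and the random bits in a set $I$ of rows, the vector $(a'_j)_{j\notin I}$ is uniform subject to $\bigoplus_ja'_j=\bigoplus_ja_j$. Indeed, the bits $r_{jj'}$ with $j,j'\notin I$ add a uniform vector of even weight.

We feed $w_i$ to the core by refreshing $(w_i,0,\dots,0)$, which gives a uniform sharing. We reveal each output bit by refreshing its sharing and taking the XOR.

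\emph{Claim.} Given $u$, $w$ and the coins of the $F_i$, the law of any $s$ wires of the resulting circuit is a fixed function of at most $s$ of the signs $w_i$ and output bits.

To prove this, associate with each selected wire in row $j$ of a refresh the $j$th share on the core side of that refresh. Together with the selected core wires, these shares form at most $s$ core wires, so their law is fixed. Given the entire core, different refreshes are independent. Consider one of them, and let $I$ be its set of selected rows.

For an input refresh, the property above shows that, given $w_i$ and $(a'_j)_{j\in I}$, the random bits in the rows $I$ are independent of the other shares. Their conditional law given the core thus depends only on $w_i$ and $(a'_j)_{j\in I}$. For an output refresh, the same property shows that the joint law of these rows and of all of $a'$ depends only on $(a_j)_{j\in I}$ and the output bit. The wires of the final XOR are functions of $a'$. This proves the claim. It also defines the law for all values of the signs and output bits involved.

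Finally, give each part its own copy of the $\ell=O_T(\lambda)$ shares of $u$. Rewrite each part with AND and NOT gates and fan-out at most two, using double negations as copies, so that the two inputs of an AND gate are distinct wires. Each new wire is a function of at most two old wires. So the claim holds for any $7T$ new wires when the copies agree. Each part has size at most $L'=O_T(L)$.

\paragraph{Step 2: a quadratic energy.} For an assignment $\omega$ of all wires, let $\mathcal E(\omega)$ be the sum of the following penalties, written in bits:
\begin{itemize}
\item $a_1a_2-2(a_1+a_2)a_3+3a_3$ for each gate $a_3=a_1\wedge a_2$;
\item $(a_1+a_2-1)^2$ for each gate $a_2=\neg a_1$;
\item one for each output wire that differs from the corresponding bit of $\alpha$;
\item one for each share of $u$ and each pair of adjacent parts whose copies of this share differ.
\end{itemize}
Adjacency refers to the hypercube graph on the $N$ parts. Each penalty has degree at most two. It is zero if its constraint holds and at least one otherwise.

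Put $W=2\ell+3\lambda$, fix any $\tau$, and give $\omega$ the weight
\begin{equation}\label{eq:weight}
e^{-W\mathcal E(\omega)}\prod_i(1+\tau_iw_i/3)\ \propto\ e^{-W\mathcal E(\omega)}\mu_\tau(w).
\end{equation}
We claim that assignments of positive energy carry a fraction $O(Ne^{-2\lambda})$ of the total weight.

Fix the value $\tilde u$ of the copy in part $i$, and let $u$ be the secret it encodes. Sum the weight of this part over its other wires, ignoring the penalties between parts. Divide by the number of assignments of its free inputs other than $\tilde u$ and $w_i$, and call the result $Z_i(\tilde u)$. The contribution of zero energy is
\[
Z_i^0(\tilde u)=\sum_{w_i}(1+\tau_iw_i/3)\,\pi_i(u,w_i).
\]
This lies in $[1/12,2]$ if $u$ is valid, and it is zero otherwise. Given the inputs, an assignment is determined by its set of violated gates. Hence
\[
Z_i-Z_i^0\le2\big((1+e^{-W})^{L'}-1+e^{-W}\big)\le6L'e^{-W},
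\]
and in particular $Z_i\le3$.

Given all the copies, let $\bar u$ be their bitwise majority. In the hypercube, a set containing at most half of the vertices has at least as many outgoing edges as elements. So the number of violated equalities is at least the number of copies that differ from $\bar u$. The total normalized weight is therefore at most
\[
\sum_{\bar u}\prod_i\big(Z_i(\bar u)+3\cdot2^\ell e^{-W}\big)\le\sum_{\bar u}\prod_i\big(Z_i^0(\bar u)+\eta\big),\qquad\eta=2^{-\ell}e^{-2\lambda}.
\]
The weight of zero energy is $Z^0=\sum_{\bar u}\prod_iZ_i^0(\bar u)\ge12^{-N}$. In the last displayed sum, valid secrets contribute at most $(1+12\eta)^NZ^0$. The others contribute at most $2^\ell\eta^N\le12e^{-2\lambda}Z^0$. This proves the claim.

\paragraph{Step 3: bounded degree and bounded parameters.} Replace each wire by a block from Lemma~\ref{lem:block} with $q=\lambda^2$. Write each penalty, multiplied by $-W$, as a multilinear polynomial in signs. Its nonconstant terms have coefficients $J$ with $1\le|J|=O(W)$. Split each term into $\lceil6|J|\rceil$ equal pieces, whose coefficients $J'$ satisfy $1/7\le|J'|\le1/6$. Define $g$ by $\rho^2\tanh g=\tanh J'$ for a quadratic piece, and by $\rho\tanh g=\tanh J'$ for a linear piece. Then $1/8\le|g|\le1$.

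For a quadratic piece, join unused terminals of the two blocks by a coupling $g$. For a linear piece, put a field $g$ on an unused terminal. Let $z_i$ be one more unused terminal in the block of $w_i$, and define $b\in[1/3,1]$ by $\rho\tanh b=1/3$. Each block uses $O(W\log N)\le q$ terminals.

This defines $U$ and $\theta^\alpha$, with the stated bounds on the size, degrees and parameters. The string $\alpha$ affects only the signs of some fields in the blocks of output wires.

\paragraph{Step 4: the moments.} Replace the terminal law of every block by \eqref{eq:mixture}, keeping the conditional law of its other spins given its terminals. This changes each unnormalized weight by a factor $1+O(|U|e^{-\lambda^2})$. It also introduces one latent sign per block, hence an assignment $\omega$ of the wires. We have
\[
\sum_{z,z'}\frac{1+\rho\omega z}2\,\frac{1+\rho\omega'z'}2\,e^{gzz'}=\cosh g\,(1+\rho^2\omega\omega'\tanh g)\propto e^{J'\omega\omega'},
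\]
and the analogous identity holds for a field. After inserting the factor $e^{b\sum_i\tau_iz_i}$ and summing over the spins, the weight of $\omega$ is therefore \eqref{eq:weight}, up to a constant that does not depend on $\tau$.

Given $\omega$, the coupled pairs of terminals and the remaining terminals are independent. The law of each depends only on the latent signs of its one or two blocks, and possibly on one bit of $\alpha$ or $\tau$. Thus $\E[z_B\mid\omega]$ depends only on the wires whose blocks meet $B$, on the wires that share a penalty with them, and on at most $T$ bits each of $\alpha$ and $\tau$.

By Step 2 we may restrict to zero energy. Adjacent copies then agree, so at most $7T$ wires are relevant. For fixed $w$, the assignments of zero energy are exactly the runs of the circuit of Step 1 in which every part outputs $\alpha$. They have equal weights, and their number is proportional to $\nu_\alpha(w)$. Whether a run outputs $\alpha$ depends only on $u$, $w$ and the coins of the $F_i$.

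By the claim of Step 1, the average of $\E[z_B\mid\omega]$ over these runs is therefore a fixed function $\psi_B(\alpha,\tau,w)\in[-1,1]$ of $O_T(1)$ coordinates. The relative errors total $O(|U|e^{-\lambda^2}+Ne^{-2\lambda})\le e^{-\lambda}$, which proves \eqref{eq:real}. \qed

\end{document}
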